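# Long-Run Centralization among Identical Builders in Attester-Proposer Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an execution auction can create a dominant block builder in a market that would otherwise have none. We add an investment stage to the model of Pai and Resnick, in which proposal rights are sold ahead of time and then optimally resold. Identical builders publicly buy capacity at a convex cost, capacity yields independent opportunities, and a block is worth its builder's best opportunity. With strictly convex costs, MEV-Boost gives all builders equal shares. Under an execution auction, given a standard regularity condition on values and costs low enough to support entry, the winner's expected share of blocks stays above a positive constant, for any number of builders and in every equilibrium. We find the exact limit for thick markets (many builders, small and nearly constant marginal cost) and Gumbel-type tails, such as the exponential and the lognormal. There, pure equilibria exist, and in all of them one builder's share converges to the same number, about 88%. If the winner is instead charged its full willingness to pay, the limit is zero.

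## 1. Introduction

Attester-Proposer Separation (APS) would have Ethereum sell the right to propose a block some time before its slot. Pai and Resnick (2024) observed that the buyer will resell this right when the slot arrives, and that a buyer who also builds blocks will favor its own. With two builders of fixed strengths, they argue that the stronger one buys the right and builds more blocks than it would under MEV-Boost.

The concern they rank highest lies outside their model: over time, APS may deter entry and drive small builders out. Related studies of proposal rights also take abilities as given. Bahrani, Garimidi and Roughgarden (2024) show how differences in ability turn into concentration of stake. Burian, Crapis and Saleh (2024) find that execution tickets can be evenly held when buyers are identical. Li, Wang and Cartlidge (2026) study Sybil-proof contests without resale, where equal values minimize concentration. One might conclude that APS only magnifies existing differences, so that enough entry by equally able builders would remove the problem.

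We show that it would not, and we identify the feature of the sale that is responsible.

**Theorem (Informal).** *Let $n$ identical builders invest before the right is sold, under the assumptions of Section 2.*

1. *With strictly convex costs, MEV-Boost gives them equal shares.*
2. *Under an execution auction, the winner's expected share of blocks is bounded away from zero, uniformly over $n$ and over all equilibria. With strictly convex costs and large $n$, the auction also raises less revenue than MEV-Boost.*
3. *In thick markets with Gumbel-type tails, pure equilibria exist. In all of them the winner's share tends to a constant $\sigma^*\approx0.878$ that does not depend on the distribution.*
4. *In those same markets, if the winner must pay its full willingness to pay, pure equilibria exist and in all of them every share tends to zero.*

The reason is as follows. The surplus available from an independent builder's opportunity has three parts: the builder's rent, the reseller's profit, and the deadweight loss from the reseller's markup. An independent builder earns the first part. The winner of the execution auction earns all three on its own opportunities. It gives back the second, since its rivals' bids include what they could earn by reselling to it. It keeps the third. So the largest builder has a strictly higher return on investment than the others, even when it is tiny.

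Four assumptions deserve comment.

1. *Size brings no technological advantage.* Costs are convex, and a builder's value is its best opportunity. Pooling two builders therefore creates no value that a just-in-time auction between them would miss. This is the capacity model of Waehrer and Perry (2003).
2. *Capacity is public and is chosen first.* Infrastructure and order flow agreements last much longer than the gap between an execution auction and its slot.
3. *Trading follows Pai and Resnick.* Resale uses the optimal auction, MEV-Boost is a second-price auction with no reserve, and there is no collusion or advance contracting among builders.
4. *Other pricing rules are treated in reduced form.* We describe them by the fraction of its advantage that the winner keeps.

The closest earlier work is Loertscher and Riordan (2019). They show that a buyer who integrates with one supplier discourages investment by the others. There, integration precedes investment. Here, investment determines both who acquires the right and what it pays, and we ask what market structure survives unlimited entry. Burguet and Perry (2009) show that the stronger of two suppliers buys preferred status in a procurement auction. Eső, Nocke and White (2010) obtain a large firm and a fringe from identical firms through a different channel, the hoarding of scarce capacity before Cournot competition. Our lower bound uses the escalation idea of Sutton (1991): a fragmented market is not an equilibrium if someone gains by becoming large.

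Section 5 takes up the consequences for protocol design.

## 2. Model

**Players.** There are $n\ge2$ identical, risk-neutral builders. A builder with zero capacity acts as a non-builder.

**Timing.**

0. Builders simultaneously choose capacities $m_i\ge0$, which become public. Write $M=\sum_i m_i$.
1. The right to propose is sold.
2. Builders privately learn their values. The owner of the right resells it or proposes its own block.

**Information and Payoffs.** Capacity $m$ costs $C(m)$. The function $C$ is convex and continuously differentiable, with $C(0)=0$ and $c:=C'(0)>0$.

A builder with capacity $m$ finds a Poisson number of opportunities with mean $m$. Their values are independent draws from a distribution $G$. The builder's value $v_i$ is the best of them, or $0$ (an empty block) if there are none. With $S=1-G$, values are thus independent with distribution functions
$$F_m(v)=e^{-mS(v)},\qquad v\ge0.$$

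We assume that $G$ has a finite mean and a positive $C^2$ density on $(0,\bar v)$, where $\bar v\le\infty$. Let $\lambda=S/G'$ be the inverse hazard rate. We assume that $\lambda(v)/v$ has a strictly negative derivative (an increasing generalized failure rate). This holds under a monotone hazard rate, and also for every lognormal distribution. Finally, we assume that entry into an empty market is worthwhile:
$$c<\int_{r}^{\bar v}S(v)\,dv,\qquad\text{where } r=\lambda(r)\text{ is the monopoly price for }G. \tag{1}$$

**Strategies and Solution Concept.** In period 2 the owner runs the optimal auction. If builder $k$ is the owner, let $p_k$ be its expected profit and $s^i_k$ the expected surplus of builder $i\ne k$.

As in Pai and Resnick, builder $i$'s willingness to pay in period 1 is
$$w_i=p_i-\min_{k\ne i}s^i_k .$$
The highest $w_i$ wins, with ties broken toward larger capacity. The winner pays
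$$\theta\cdot(\text{second-highest }w)+(1-\theta)\cdot(\text{highest }w),\qquad \theta\in[0,1].$$
The *execution auction* is the second-price rule $\theta=1$. The case $\theta=0$ is a price that extracts the winner's whole willingness to pay.

An *equilibrium* is a Nash equilibrium of the resulting game in period 0. Our first theorem also covers *coarse correlated equilibria*. These are distributions over capacity profiles under which no builder gains by committing to a fixed capacity instead. They include all pure and mixed equilibria.

A builder's *share*, given capacities, is the probability that it proposes a nonempty block of its own. We write $\sigma$ for the share of the period 1 winner.

## 3. Results

Let $W(M)=\int_0^{\bar v}(1-e^{-MS(v)})\,dv$ be the expected highest value. It is strictly concave, and $W(M)/M\to0$ as $M\to\infty$. Put $W^*=\max_M\{W(M)-cM\}$.

We begin with the benchmark. It is an instance of the known efficiency of investment before a second-price auction (see Rogerson, 1992).

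**Proposition 1.** *If $C$ is strictly convex, then under MEV-Boost there is a unique equilibrium, and each builder proposes $1/n$ of the nonempty blocks. Auction revenue tends to $W^*$ as $n\to\infty$.*

*Proof.* Builder $i$ earns $W(M)-W(M-m_i)-C(m_i)$. This is strictly concave in $m_i$, so nobody mixes. The first-order conditions are $W'(M)\le C'(m_i)$, with equality if $m_i>0$. They force equal capacities with $W'(M)=C'(M/n)$. This equation has a unique positive solution, because $W'(0)>c$ by (1). As $n\to\infty$, the solution tends to the $M^*$ with $W'(M^*)=c$. Revenue is $W(M)-n[W(M)-W(M-M/n)]$, which tends to $W(M^*)-cM^*$. ∎

Selling ahead of time changes this outcome as soon as the winner keeps any fixed part of its advantage.

**Theorem 1.** *Let $\theta>0$. There is a $\delta>0$, depending only on $G$, $C$ and $\theta$, such that $\mathbb E[\sigma]\ge\delta$ for every $n\ge2$ and every coarse correlated equilibrium. An equilibrium, possibly mixed, exists for every $n$.*

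*Proof.* We work backward.

**Period 2.** Let $\chi(t)=(e^t-1)/t$, with $\chi(0)=1$. The virtual value of a builder with capacity $m$ is
$$\varphi_m(v)=v-\lambda(v)\chi(mS(v)).$$
Our assumptions on $G$ imply that $\varphi_m$ is negative near $0$, tends to $\bar v$ as $v\to\bar v$, and has a positive derivative wherever it is nonnegative. So for each $y\in[0,\bar v)$ there is a unique price $r_m(y)>y$ with $\varphi_m(r_m(y))=y$. It is continuous and increasing in $m$ and $y$.

Give the owner a *score* equal to its value. Give every other builder the score $\max\{\varphi_{m_i}(v_i),0\}$, or $0$ if $v_i=0$. By Myerson (1981), the optimal auction awards the slot to the highest score, with ties going to the owner. A buyer pays the lowest value at which it would still win, and $p_k$ is the expected highest score. The atom at zero plays no role, since that type is never served.

Define
$$T_m(y)=\int_y^{\bar v}(1-F_m),\qquad \pi_m(y)=\max_{r\ge y}\,(r-y)(1-F_m(r)),\qquad b_m(y)=T_m(r_m(y)).$$
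These are the available surplus, the seller's profit and the buyer's rent when a buyer of capacity $m$ must beat $y$. Let $Y^i_k$ be the highest score other than $i$'s when $k$ is the owner. For $i\ne k$,
$$s^i_k=\mathbb E\,b_{m_i}(Y^i_k),\qquad p_k=\mathbb E[Y^i_k+\pi_{m_i}(Y^i_k)],\qquad p_i=\mathbb E[Y^i_i+T_{m_i}(Y^i_i)]. \tag{2}$$

As $m\to0$, the ratios $T_m/m$, $\pi_m/m$ and $b_m/m$ tend to
$$T(y)=\int_y^{\bar v}S,\qquad \pi(y)=(r_0(y)-y)S(r_0(y)),\qquad b(y)=T(r_0(y)).$$
We have $T_m\le mT$ and $b_m\le mb$, and (1) says that $c<b(0)$. The deadweight loss
$$d(y):=T(y)-\pi(y)-b(y)=\int_y^{r_0(y)}[S(v)-S(r_0(y))]\,dv$$
is strictly positive.

**Period 1.** By Lemma 1 in the Appendix, a largest builder wins. Moreover, if $k$ is a largest builder other than $i$, then $i$'s payoff before investment costs is
$$u_i=s^i_k+\theta\Big(w_i-\max_{j\ne i}w_j\Big)^+,\qquad s^i_k\le u_i\le\mathbb E\,T_{m_i}(Y^i_k)\le W(m_i). \tag{3}$$
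The price is nonnegative, because $p_j\ge\mathbb Ev_j\ge s^j_l$ for all $j\neq l$. Hence $\sum_iu_i\le W(M)$.

**Period 0.** Payoffs are continuous by (3), and all sufficiently large capacities lose money. A game with continuous payoffs on compact intervals has a mixed equilibrium (Glicksberg, 1952), which gives existence.

Suppose that $\mathbb E\sigma\to0$ along some sequence of coarse correlated equilibria, with $n$ allowed to vary. Each builder can guarantee zero, so
$$c\,\mathbb EM\le\mathbb E\sum_iu_i\le\mathbb E\,W(M). \tag{4}$$
Since $W(M)/M\to0$, it follows that $\mathbb EM$ is bounded and $W(M)$ is uniformly integrable. Pass to a subsequence along which $M$ converges in distribution to some $M_\infty$, which has a finite mean.

Let $\bar m=\max_im_i$. The winner keeps the slot whenever it finds the best opportunity, so
$$\sigma\ge\frac{\bar m}{M}(1-e^{-M})\ge\frac{\bar m}{1+M}.$$
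Thus $\bar m\to0$ in probability. By (3), the expected payoff of any one builder tends to zero.

Now consider any deterministic sequence of profiles with $\bar m\to0$ and $M\to M_0$. For any choices of $i$ and $k$, the variable $Y^i_k$ converges in distribution to $Z_{M_0}$, where
$$\Pr(Z_{M_0}\le y)=\exp\{-M_0S(r_0(y))\}.$$
Put $\beta(M_0)=\mathbb E\,b(Z_{M_0})$. This function is continuous and nonincreasing, with $\beta(0)=b(0)$. The winner earns at most $W(\bar m)\to0$, and $b_m\le mb$, so
$$\limsup\sum_iu_i\le M_0\beta(M_0). \tag{5}$$

Suppose that builder 1 instead chooses a fixed $x>0$. It is then eventually the largest. Since $w_j\le p_j$, it earns at least $(1-\theta)s^1_k+\theta\min_{j\ne1}(p_1-p_j)$. We also have $0\le\mathbb E[Y^1_j-Y^1_1]\le\mathbb Ev_j\to0$. Therefore (2) gives
$$\liminf u_1\ge\mathbb E\big[\big((1-\theta)b_x+\theta(T_x-\pi_x)\big)(Z_{M_0})\big]. \tag{6}$$
Both (5) and (6) hold along every such sequence, and their right sides are continuous in $M_0$. They therefore hold uniformly for $M$ in bounded sets, and we may take expectations.

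From (4), (5) and uniform integrability,
$$c\,\mathbb EM_\infty\le\mathbb E[M_\infty\beta(M_\infty)]\le\mathbb EM_\infty\cdot\mathbb E\beta(M_\infty).$$
The last step holds because $\beta$ is nonincreasing. So $\mathbb E\beta(M_\infty)\ge c$. If $M_\infty=0$ almost surely, the same conclusion follows from (1).

On the other hand, the deviation to $x$ cannot be profitable. Let $Z$ be distributed as $Z_{M_0}$, with $M_0$ drawn from the law of $M_\infty$. By (6),
$$\mathbb E\big[(1-\theta)b_x(Z)+\theta(T_x(Z)-\pi_x(Z))\big]\le C(x).$$
Divide by $x$ and let $x\to0$. Fatou's lemma gives $\mathbb E\beta(M_\infty)+\theta\,\mathbb E\,d(Z)\le c$. Since $\theta>0$ and $d>0$, this is a contradiction. ∎

APS is meant to collect the value of proposal rights, so its effect on revenue matters too. The next corollary follows the logic of Levin and Smith (1994): with free entry, the seller ultimately bears any inefficiency.

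**Corollary 1.** *Let $\theta>0$ and let $C$ be strictly convex. There is an $\epsilon>0$ such that, for all large $n$, every coarse correlated equilibrium raises at least $\epsilon$ less expected revenue than MEV-Boost.*

*Proof.* Revenue is the expected value of the block less $\sum_iu_i$, and builders cover their costs in expectation. Expected revenue is therefore at most
$$\mathbb E\Big[W(M)-\sum_iC(m_i)\Big]\le W^*-\mathbb E[C(\bar m)-c\bar m].$$
Since $\sigma\le\bar m$, Theorem 1 gives $\mathbb E\bar m\ge\delta$. By Jensen's inequality, the last expectation is at least $C(\delta)-c\delta>0$. Now apply Proposition 1. ∎

Theorem 1 does not say how large the winner becomes. We can answer this exactly in the markets most favorable to competition.

Say that $G$ has a *Gumbel-type tail* if $\bar v=\infty$ and both $\lambda'(v)$ and $\lambda(v)\lambda''(v)$ tend to $0$ as $v\to\infty$. The exponential, Weibull, truncated normal and lognormal distributions qualify.

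With $G$ and $\theta$ fixed, call a sequence of markets $(n,C)$ *thick* if
$$n\to\infty,\qquad c\to0,\qquad \sup_mC'(m)/c\to1 .$$
No relation among these rates is required. Costs may be linear, or they may be strictly convex so that Proposition 1 applies.

**Theorem 2.** *Suppose $G$ has a Gumbel-type tail, and take a thick sequence of markets. Let $\sigma^*$ be the unique solution in $(0,1)$ of*
$$\int_0^\infty\exp\Big(-t-\frac{1-\sigma}{\sigma}\,t\,e^{(e^t-1)/t}\Big)dt=\Big(1-\frac1e\Big)\sigma .$$

1. *If $\theta=1$, pure equilibria exist from some point on. Along any selection of them, the winner's share tends to $\sigma^*$ and all other shares tend to $0$.*
2. *If $\theta=0$, pure equilibria exist from some point on. Along any selection of them, all shares tend to $0$.*
3. *If $0<\theta<1$, every limit point of the winner's share along pure equilibria lies in $(0,\sigma^*)$ and solves equation (7) below.*

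We prove that $\sigma^*>0.8$. Numerical integration gives $\sigma^*\approx0.878$.

The proof uses the following functions. Let $h(t)=te^{\chi(t)}$ and $\tau=h^{-1}$, and put
$$A(x)=\int_0^x\frac{1-e^{-t}}{t}dt,\qquad B(x)=A(\tau(x)),\qquad \Pi(x)=\max_{\ell\ge0}\,\ell\,\big(1-\exp(-xe^{-\ell})\big).$$
When $G$ is the unit exponential, $T_m(y)$, $b_m(y)$ and $\pi_m(y)$ are exactly $A$, $B$ and $\Pi$ evaluated at $mS(y)$. The optimal markup is $\ell=\chi(\tau(x))$, which gives $x\Pi'(x)=1-e^{-\tau(x)}$. Also $B'(0)=\Pi'(0)=1/e$.

For $\sigma\in(0,1)$, let $X$ be exponential with rate $(1-\sigma)/\sigma$, and define
$$Q(\sigma)=\frac{\mathbb E[X\Pi'(X)]}{\sigma},\qquad P(\sigma)=\frac{\mathbb E[XB'(X)]}{\sigma},\qquad Q(0)=P(0)=\frac1e.$$
We will show that every limiting share solves
$$\Phi(\sigma):=\theta\,(1-Q(\sigma))+(1-\theta)P(\sigma)=\frac1e. \tag{7}$$
For $\theta=1$ this is the equation in the theorem.

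*Proof of Theorem 2.* Existence is Lemma 4. Take any sequence of pure equilibria, and label builders so that $m_1\ge\dots\ge m_n$ and builder 1 wins.

**Step 1: Rescaling.** First, $M\to\infty$. Otherwise $M$ is bounded along a subsequence, and builder $n$ earns at most $W(M/n)\to0$. Capacity $1$ would earn it at least $e^{-M}b_1(0)$ at a vanishing cost, a contradiction.

For $N>1$, define $v_N$ by $S(v_N)=1/N$. By *units of scale $N$* we mean that capacities are divided by $N$, the function $S$ is multiplied by $N$, and money is divided by $\lambda(v_N)$. The formulas of periods 1 and 2 keep their form, and $\lambda'$ and $\lambda\lambda''$ are unchanged. We call $S(y)$ the *rank* of $y$, so that better scores have lower ranks. Lemma 3 shows that in these units payoffs and their derivatives approach those of the exponential case. It also justifies the passages to the limit below.

Use $N=M$, so that total capacity is $1$. Pass to a subsequence along which $m_j\to\mu_j$ for every $j$, and put $\alpha=1-\sum_j\mu_j$. Let $Y$ be the highest score. Its rank converges in distribution to $R$, where
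$$\Pr(R>z)=\exp\Big\{-\mu_1z-\frac{\alpha z}{e}-\sum_{j\ge2}\tau(\mu_jz)\Big\}.$$
Write $\rho=\mathbb ER$, which is positive and finite.

**Step 2: All losers are small.** Fix $j\ge2$. By (3), $u_j\ge s^j_1$ whatever capacity $j$ chooses, with equality at its equilibrium capacity. Hence
$$\partial s^j_1/\partial m_j\le C'(m_j),\quad\text{with equality if }m_j>0. \tag{8}$$
For $j=n$ the left side tends to $\mathbb E[RB'(0)]=\rho/e$. So $\liminf c\ge\rho/e$, where $c$ is now measured in the new units.

Suppose $\mu_2>0$, and let $R_2$ be the limiting rank of $Y^2_1$. Then (8) gives $c\to\mathbb E[R_2B'(\mu_2R_2)]$. By Lemma 2(a), $\tau$ is concave and $\tau'<1/e$ on $(0,\infty)$. For $x>0$ it follows that
$$xB'(x)=(1-e^{-\tau(x)})\frac{x\tau'(x)}{\tau(x)}\le1-e^{-\tau(x)}<\frac1e\int_0^xe^{-\tau(z)}dz.$$
Therefore
$$\lim c<\frac1e\,\mathbb E\int_0^{R_2}e^{-\tau(\mu_2z)}dz=\frac1e\int_0^\infty\Pr(R>z)\,dz=\frac\rho e,$$
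a contradiction. So $\mu_2=0$.

Write $\mu=\mu_1$ and $a=(1-\mu)/e$. Then $R$ is exponential with $\rho=1/(\mu+a)$, and the winner's share tends to $\mu\rho$. For the rest of the proof, $\sigma$ denotes this limit. The share of any $j\ge2$ is at most $m_j\,\mathbb E S(Y^j_1)$, which tends to $0$. If $\mu<1$, then $m_2>0$ eventually, and (8) gives
$$c\to\rho/e. \tag{9}$$

**Step 3: The winner's margin.** For $m_1\ge m_2$, equation (3) reads
$$u_1=\min_{j\ge2}\big\{(1-\theta)s^1_2+\theta(p_1-p_j+s^j_1)\big\}.$$
The derivative of the $j$th expression with respect to $m_1$ is
$$D_j=(1-\theta)\,\mathbb E\,\partial_mb_{m_1}(Y^1_2)+\theta\Big[\mathbb E\,T(Y)-\mathbb E\,\partial_m\pi_{m_1}(Y^1_j)+\frac{\partial s^j_1}{\partial m_1}\Big].$$
Raising $m_1$ is unprofitable, so $D_j\le C'(m_1)$ for some $j$. If $\mu>0$, then $m_1>m_2$ eventually. Since lowering $m_1$ is also unprofitable, we then have $D_j\ge C'(m_1)$ for some $j$. The term $\partial s^j_1/\partial m_1$ is $O(m_j)$ by Lemma 3(e), so it vanishes in the limit.

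Suppose $\mu<1$. For any choice of $j$, the rank of $Y^1_j$ converges to an exponential variable $R'$ with rate $a$. Hence
$$D_j\to(1-\theta)\,\mathbb E[R'B'(\mu R')]+\theta\big(\rho-\mathbb E[R'\Pi'(\mu R')]\big)=\rho\,\Phi(\sigma). \tag{10}$$
Comparing with (9) gives $\Phi(\sigma)\le1/e$, with equality if $\mu>0$. If $\mu=0$, equality holds as well, because $\Phi(0)=1/e+\theta(1-2/e)\ge1/e$. This is (7).

**Step 4: The losers do not disappear.** Suppose $\mu=1$, so that $\rho=1$. Put $r=r_{m_1}(Y^1_j)$ and $t=m_1S(r)$. The other builders' total capacity vanishes, so the rank of $Y^1_j$ tends to infinity in probability. By Lemma 3(b) and monotonicity, so does $t$. In particular $r<v_N$ with probability tending to one.

Since $\varphi_{m_1}(r)\ge0$, we have $\lambda(r)/r\le1/\chi(t)$. Since $\lambda(v)/v$ is decreasing,
$$\log\frac{v_N}{r}\le\frac{\lambda(r)}{r}\int_r^{v_N}\frac{dv}{\lambda(v)}\le\frac{\log(t/m_1)}{\chi(t)}\to0 .$$
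In our units $\lambda(v_N)=1$, so $\lambda(r)\ge r/v_N\to1$ in probability.

Now use the formulas in Lemma 3(a). The terms subtracted in $D_j$, with weights $\theta$ and $1-\theta$, are the expectations of
$$\frac{\lambda(r)(1-e^{-t})}{m_1}\qquad\text{and}\qquad\frac{\lambda(r)(1-e^{-t})}{m_1}\cdot\frac{t\chi'(t)}{1-\lambda'(r)\chi(t)+t\chi'(t)},$$
the second taken at $j=2$. The last fraction tends to $1$, because $\lambda'(r)$ is bounded and $\chi/(t\chi')\to0$. By Fatou's lemma, both expectations have lower limit at least $1$.

The corresponding positive terms are each at most $\int_0^\infty Se^{-m_1S}\,dv=\mathbb E\,T(v_1)$, which tends to $1$. Thus $\limsup D_j\le0$ for any choice of $j$. But some $D_j$ is at least $c$, and $\liminf c\ge1/e$. So $\mu=1$ is impossible.

Every limit point therefore lies in $[0,1)$ and solves (7). By Lemma 2, the only solution is $\sigma^*$ when $\theta=1$, and $0$ when $\theta=0$. For $0<\theta<1$ we have $\Phi(0)>1/e$, and Lemma 2 gives $\Phi<1/e$ on $[\sigma^*,1)$. ∎

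The proof also measures exit. Under MEV-Boost, $W'$ at the equilibrium total capacity equals a marginal cost. In the units above $W'(x)\to1/x$, so by (9) that total tends to $e/\rho$. The losers of the execution auction together hold $ea$. The ratio is $a\rho=1-\sigma^*$. In the limit, independent builders retain about 12% of the capacity that MEV-Boost would support.

## 4. Numerical Examples

### Example 1

Let $G$ be the unit exponential, and consider a very small builder that must beat a score $y$. The optimal price is $y+1$. Per unit of capacity, the available surplus is $e^{-y}$. The buyer's rent is a fraction $1/e$ of this, the seller's profit is another $1/e$, and the remaining $1-2/e$ is lost.

A small loser earns the fraction $1/e$. A winner that is small, but much larger than each rival, earns $1/e+\theta(1-2/e)$. In an execution auction the ratio of these returns is $e-1\approx1.72$. Entry that drives the losers' profits to zero thus leaves a 72% margin for a builder that moves ahead of them.

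### Example 2

The table evaluates the two returns in (7). Its last row gives the $\theta$ for which each share solves that equation. The entries come from numerical integration and are not used in any proof.

| Winner's share $\sigma$ | 0 | 0.5 | 0.7 | 0.8 | 0.878 |
|---|---|---|---|---|---|
| $1-Q(\sigma)$ | 0.632 | 0.552 | 0.485 | 0.431 | 0.368 |
| $P(\sigma)$ | 0.368 | 0.350 | 0.338 | 0.324 | 0.302 |
| $\theta$ solving (7) | 0 | 0.09 | 0.20 | 0.41 | 1 |

The row for $1-Q$ shows why the winner stops growing. As it becomes larger, more of the value of extra capacity shows up in its rivals' bids.

The last row suggests that partial extraction achieves little. A share of one half solves (7) when the winner keeps only 9% of its advantage. For $0<\theta<1$, however, we have not proved that pure equilibria exist or that (7) has a single solution.

## 5. Implications and Conclusions

In this model the long-run concern of Pai and Resnick is justified, and it needs no initial asymmetry. Equal technology and unlimited entry do not prevent one builder from holding a nonvanishing share. Analyses with fixed abilities miss this effect, and they also miss the revenue loss in Corollary 1.

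The results also qualify the view that selling ahead of time is flawed in itself. In part 2 of Theorem 2 the right is still sold early, and its owner still resells as a monopolist. Yet the pure equilibria are decentralized in the limit. What differs between parts 1 and 2 is only whether the winner keeps the gain from being larger than its rivals. This gives designers a target: a price that follows the highest willingness to pay. We do not provide a mechanism that achieves this without knowledge of capacities, and Example 2 suggests that it would have to be accurate.

The figure of 88% is a limit and should not be read as a forecast. It concerns pure equilibria, and for mixed ones we have only Theorem 1. The model also omits complementarities among opportunities, correlated values and collusion. The last may matter in practice. Öz, Mamageishvili, Schlegel and Taslimi (2026) find that competition in Arbitrum's ahead-of-time auction weakened once the main bidders began to buy through a common reseller.

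## Appendix

The first lemma adapts Pai and Resnick's comparison of joint surpluses to the family $F_m$. We prove it directly and do not rely on their theorem. We write $x\vee y=\max\{x,y\}$.

**Lemma 1.** *A largest builder has the highest willingness to pay, and (3) holds.*

*Proof.* Let $m_k\ge m_l$. We establish two comparisons.

First, $s^i_k\le s^i_l$ for any third builder $i$. When $k$ is the owner, the higher of the scores of $k$ and $l$ has distribution function $\exp\{-m_kS(y)-m_lS(r_{m_l}(y))\}$. When $l$ is the owner, the roles are exchanged. Since $r_{m_k}\ge r_{m_l}$,
$$m_k[S(y)-S(r_{m_k}(y))]\ge m_l[S(y)-S(r_{m_l}(y))].$$
So $Y^i_k$ stochastically dominates $Y^i_l$. The comparison follows because $b_{m_i}$ is decreasing.

Second, $p_k+s^l_k\ge p_l+s^k_l$. Let $Z$ be the highest score of the remaining builders, or $0$ if there are none. By (2),
$$p_k+s^l_k=\mathbb E[v_k\vee v_l\vee Z]-L_k, \tag{11}$$
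where
$$L_k=\mathbb E\iint(x-z\vee Z)\,\mathbf 1\{z\vee Z<x<r_{m_l}(z\vee Z)\}\,dF_{m_l}(x)\,dF_{m_k}(z).$$
Define $L_l$ by exchanging $k$ and $l$. We need $L_k\le L_l$. If $m_l=0$, then $L_k=0$. Otherwise, the density of $F_{m_k}$ with respect to $F_{m_l}$ is $e^{-(m_k-m_l)}$ at $0$ and $(m_k/m_l)e^{-(m_k-m_l)S(v)}$ at $v>0$. It is nondecreasing, so on $\{z<x\}$,
$$dF_{m_l}(x)\,dF_{m_k}(z)\le dF_{m_k}(x)\,dF_{m_l}(z).$$
Together with $r_{m_l}\le r_{m_k}$, this gives $L_k\le L_l$.

Now let $i$ be a largest builder. For any $j\ne i$, the two comparisons give
$$w_j=p_j-s^j_i\le p_i-s^i_j\le w_i.$$
These inequalities also show that bidding $w$ is a Nash equilibrium of the second-price auction.

The formula for $u_i$ in (3) follows from the pricing rule and the first comparison. A loser's payoff is $\mathbb E\,b_{m_i}(Y^i_k)\le\mathbb E\,T_{m_i}(Y^i_k)$. The winner pays at least $w_k=p_k-s^k_i$. By (11) and $p_k\ge\mathbb EY^i_k$, its payoff is at most
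$$p_i+s^k_i-p_k\le\mathbb E[v_i\vee Y^i_k]-\mathbb EY^i_k=\mathbb E\,T_{m_i}(Y^i_k).$$
Finally, $T_m(y)\le T_m(0)=W(m)$. ∎

**Lemma 2.**

(a) *The function $\tau$ is concave. For $x>0$, $\tau'(x)<1/e$ and $\tau(x)\le\log(1+x/e)$. Also $B''<0$ on $[0,\infty)$.*

(b) *$Q$ increases strictly from $1/e$ to $1$. The solution $\sigma^*$ of $Q(\sigma)=1-1/e$ exceeds $0.8$.*

(c) *$P(\sigma)<1/e$ for $\sigma\in(0,1)$.*

*Proof.* From $\chi(t)=\int_0^1e^{tz}dz$ we get $\chi/2\le\chi'\le\chi$ and $0\le\chi''\le\chi'$. Also $(t\chi)'=e^t$.

(a) Since $e^\chi\ge e\chi$ and $\chi\ge1$,
$$h'=e^\chi(1+t\chi')\ge e(\chi+t\chi')=e^{1+t},\qquad 0<\frac{h''}{h'}=\chi'+\frac{\chi'+t\chi''}{1+t\chi'}\le(t\chi)''=e^t.$$
In particular $h(t)\ge e(e^t-1)$, and the claims about $\tau$ follow. Since $A$ is increasing with $A''<0$, we get $B''<0$.

(b) Integration by parts gives $Q(\sigma)=\mathbb E\,g(\sigma\xi)$, where $\xi$ is unit exponential and $g(x)=e^{x-\tau(x)}\tau'(x)$. At $x=h(t)$ we have $\log g=h-t-\log h'$. Its derivative in $t$ is at least $e^{1+t}-1-e^t>0$. So $Q$ is strictly increasing, starting from $g(0)=1/e$.

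Next,
$$\sigma Q(\sigma)=\Pr(\xi<\tau(X))=\int_0^\infty e^{-t-h(t)(1-\sigma)/\sigma}dt,$$
which tends to $1$ as $\sigma\to1$. At $\sigma=0.8$ we have $h(t)(1-\sigma)/\sigma\ge0.6(e^t-1)$. Substituting $\eta=e^t-1$,
$$0.8\,Q(0.8)\le\int_0^\infty\frac{e^{-0.6\eta}}{(1+\eta)^2}d\eta=1-0.6\,e^{0.6}E_1(0.6)<0.504<0.8\,(1-1/e).$$
Here $E_1(0.6)=0.45437\ldots$ is the exponential integral.

(c) Since $\mathbb E[1-e^{-X}]=\sigma$, it suffices to show that $xB'(x)<(1-e^{-x})/e$ for $x>0$. Put $x=h(t)$ and $\eta=e^t-1$. Then $x\ge e\eta$ and $t\chi'\ge\eta/2$, so
$$xB'(x)=\frac{1-e^{-t}}{1+t\chi'}\le\frac{\eta}{1+3\eta/2+\eta^2/2}.$$
For $\eta\ge1.1$, the right side is at most $1/(3/2+\sqrt2)<0.344$, while $(1-e^{-e\eta})/e>0.349$.

For $\eta\le1.1$, use $z/(1-e^{-z})=z/2+(z/2)\coth(z/2)\le1+z/2+z^2/12$. This gives
$$\frac{1-e^{-e\eta}}{e}\ge\frac{\eta}{1+e\eta/2+e^2\eta^2/12}.$$
The claim follows because $e/2+e^2\eta/12<3/2+\eta/2$ on $[0,1.1]$. ∎

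**Lemma 3.** *Suppose $G$ has a Gumbel-type tail. Use units of scale $N$, with $N\to\infty$. Constants $K$ depend only on $G$.*

(a) *Let $r=r_m(y)$, $t=mS(r)$ and $\Delta=1-\lambda'(r)\chi(t)+t\chi'(t)$. Then*
$$\partial_m\pi_m(y)=\lambda(r)S(r)\frac{1-e^{-t}}{t},\qquad \partial_mb_m(y)=\int_r^\infty Se^{-mS}dv-\lambda(r)S(r)(1-e^{-t})\frac{\chi'(t)}{\Delta}.$$
*The first and second $m$-derivatives of $\pi_m(y)$ and $b_m(y)$ are at most $K(1+S(r)^3)$ in absolute value. Also $T(y)\le K(1+S(y)^2)$.*

(b) *Suppose $S(y)\to z\in(0,\infty)$ and $m\to\mu\in[0,\infty)$. Then $S(r)\to\tau(\mu z)/\mu$, read as $z/e$ if $\mu=0$. Further, $T_m(y)$, $\pi_m(y)$ and $b_m(y)$ tend to $A(\mu z)$, $\Pi(\mu z)$ and $B(\mu z)$, together with their first two derivatives in capacity.*

(c) *Consider a group of builders whose total capacity tends to $M_0\in(0,\infty)$ and whose $j$th largest capacity tends to $\mu_j$. If a largest member is the owner, then each moment of the rank of the group's highest score stays bounded. The probability that this rank exceeds $z$ tends to*
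$$\exp\Big\{-\mu_1z-\Big(M_0-\sum_j\mu_j\Big)\frac ze-\sum_{j\ge2}\tau(\mu_jz)\Big\}.$$
*If $\mu_1=0$, this limit law holds whichever member is the owner.*

(d) *If builder 1 is a largest builder and $j\ne1$, then $\Pr\{S(r_{m_1}(Y^1_j))>z\}\le e^{-(M-m_1)z}$.*

(e) *Let $Y$ be the highest score when builder 1 is the owner. Then $\partial p_1/\partial m_1=\mathbb E\,T(Y)$ and $\partial^2p_1/\partial m_1^2=-\mathbb E\int_Y^\infty S^2$. For $l=1,2$,*
$$|\partial^ls^j_1/\partial m_1^l|\le m_j\,\mathbb E[S(Y^j_1)^l\,T(Y^j_1)].$$

These parts work together as follows. Parts (b) and (c) give convergence in distribution of the integrands used in Theorem 2 and Lemma 4. Part (a), with $\pi_m,b_m\le T_m\le mT$, bounds those integrands by polynomials in a rank. Uniform integrability then comes from (c), or from (d) for functions of $Y^1_j$ when $M-m_1$ stays away from zero. The statements hold along every convergent sequence of parameters, so convergence is uniform on compact parameter sets.

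*Proof.* (a) Prices are never below $r_0(0)$. On $[r_0(0),\infty)$, both $\lambda'$ and $\lambda\lambda''$ are bounded, and $\lambda'<\lambda/v\le1$. Since $\lambda'\to0$, we have $\lambda'\le1-\kappa$ there, for some $\kappa>0$.

Since $\varphi_m(r)\ge0$, we also have $\lambda'\chi\le\lambda\chi/r\le1$. Using $t\chi'\ge\chi-1$, these two facts give
$$\Delta\ge\max\{t\chi',\kappa\chi\}.$$
In addition, $\lambda(r)S(r)=\int_r^\infty(1-\lambda')S\le KT(r)$.

We have $\varphi_m'(r)=\Delta$, so implicit differentiation gives
$$\partial_mr=\lambda S\chi'/\Delta,\qquad \partial_mt=S\,(1-t\chi'/\Delta)\in[0,S],$$
with $\lambda$ and $S$ evaluated at $r$. The two formulas follow, the first by the envelope theorem.

By the bounds above, $\chi'/\Delta$ is bounded, and each of $t$, $\lambda'$, $\log(\lambda S)$, $\log\chi'$ and $\log\Delta$ has an $m$-derivative that is $O(S(r))$. So the first derivatives of $\pi_m$ and $b_m$ are $O(T(r))$, and the second derivatives are $O(S(r)T(r))$. These estimates do not depend on the units.

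It remains to bound $T$. Choose $y_0$, in the original units, with $|\lambda'|\le1/4$ above $y_0$. Regard $\lambda$ as a function of the rank $\zeta$. It equals $1$ at $\zeta=1$, and
$$d\log\lambda/d\log\zeta=-\lambda',\qquad dv=-\lambda\,d\zeta/\zeta. \tag{12}$$
For large $N$, therefore, $\lambda\le\zeta^{1/4}+\zeta^{-1/4}$ above $y_0$. So $T(y)=\int_0^{S(y)}\lambda\,d\zeta\le K(1+S(y)^2)$ for $y\ge y_0$. For $y<y_0$, use $T(y)\le KT(y_0)$ and $S(y)\ge S(y_0)$.

(b) On ranks in any compact subset of $(0,\infty)$, both $\lambda'$ and $\lambda\lambda''$ tend to $0$ uniformly. By (12), $\lambda\to1$ there. With $\zeta=S(r)$, the equation $r-y=\lambda(r)\chi(mS(r))$ becomes $\log(z/\zeta)=\chi(\mu\zeta)$ in the limit. The difference of the two sides is strictly monotone in $\zeta$, so the root converges as claimed.

The remaining quantities are continuous functions of $m$, $S(r)$, $\lambda(r)$, $\lambda'(r)$, $\lambda(r)\lambda''(r)$, and integrals of the form $\int f(\zeta)\lambda\,d\zeta$ with $f$ bounded, over bounded ranges of ranks. Those integrals converge by domination, since $\lambda\le\zeta^{1/4}+\zeta^{-1/4}$. The limits are the same formulas with $\lambda\equiv1$, which is the exponential case.

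(c) Label the owner 1, and let $y$ have rank $z$. The highest score is at most $y$ with probability $e^{-H(z)}$, where
$$H(z)=m_1z+\sum_{j\ge2}m_jS(r_{m_j}(y)).$$
The convergence of $S(r_m(y))$ in (b) is uniform for bounded $m$, and its limit tends to $z/e$ as $m\to0$. Treating the first $J$ builders separately and then letting $J\to\infty$ gives the limit law. If $\mu_1=0$, changing the owner changes $H(z)$ by $o(1)$.

For the moments, we claim that $mS(y)\le1$ implies $S(r_m(y))\ge\kappa S(y)$, for some $\kappa\in(0,1)$ depending only on $G$. The claim does not depend on the units. We have $r-y=\lambda(r)\chi(t)\le2\lambda(r)$. If $y\ge y_0$, then $\lambda\ge\lambda(r)/2$ on $[y,r]$, so $\log(S(y)/S(r))\le4$. If $y<y_0$, then $r$ is bounded in the original units, because $\lambda(v)/v\to0$. This proves the claim.

Let $M$ be the group's capacity. If $m_1z\le1$, the claim gives $H(z)\ge\kappa Mz$. Otherwise, since $H$ is increasing,
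$$H(z)\ge\max\{m_1z,\ \kappa M/m_1\}\ge\sqrt{\kappa Mz}.$$
These tail bounds control every moment.

(d) Each $i\ne1$ has a score of at most $Y^1_j$. Hence $v_i\le r_{m_i}(Y^1_j)\le r_{m_1}(Y^1_j)$. The rank of $\max_{i\ne1}v_i$ exceeds $z$ with probability at most $e^{-(M-m_1)z}$.

(e) We have $p_1=\int_0^\infty\Pr(Y>y)\,dy$ and $s^j_1=\int_0^\infty\Pr(Y^j_1\le y)\,(-db_{m_j}(y))$. The distribution functions of $Y$ and $Y^j_1$ depend on $m_1$ only through the factor $e^{-m_1S(y)}$. Differentiate, and use that $S$ is decreasing and $b_{m_j}\le m_jT$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, with $\theta\in\{0,1\}$, a pure equilibrium exists from some point in the sequence on.*

*Proof.* The function $\lambda S$ is continuous and tends to $0$ at infinity. So we can choose scales $N\to\infty$ in which $c=1/e$. Then $C(x)\ge x/e$, and $C'\to1/e$ uniformly. Take $\theta=1$ first.

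*The candidate.* Give builder 1 capacity $\sigma\omega$, and give each other builder $e(1-\sigma)\omega/(n-1)$. The computations in Steps 2 and 3 show that the marginal profits of builder 1 and of each other builder converge to
$$\frac{1-Q(\sigma)}{\omega}-\frac1e\qquad\text{and}\qquad\frac1{e\omega}-\frac1e,$$
uniformly near $(\sigma,\omega)=(\sigma^*,1)$.

Take a small rectangle around this point that is sufficiently thin in the $\omega$ direction. The first limit has strictly opposite signs on the two sides where $\sigma$ is extreme. The second has strictly opposite signs on the other two sides. The actual marginal profits are continuous and eventually have the same signs. By the Poincaré–Miranda theorem, they have a common zero in the rectangle. Shrinking the rectangle gives candidates that satisfy all first-order conditions and converge to $(\sigma^*,1)$. From now on, write $\sigma=\sigma^*$ and $a=1-\sigma^*$.

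*Very large deviations.* By (3), a builder that deviates to $x$ earns at most $\mathbb E\,T_x(Y^i_k)$ before costs. This bound is concave in $x$ and vanishes at $0$. It converges to $\log(1+x/a)$ for builder 1 and to $\log(1+x)$ for the others. Fix $L>1$ with $\log(1+L/a)<L/e$. Eventually every $x\ge L$ loses money.

*Builder 1.* Fix a small $\delta>0$. By Lemma 3, $u_1'$ and $u_1''$ converge uniformly on $[\delta,L]$ to
$$\gamma(x)=\frac{1-Q(x/(x+a))}{x+a}$$
and to $\gamma'(x)$, which is negative by Lemma 2(b). Builder 1's payoff is therefore eventually concave on $[\delta,L]$, and the candidate maximizes it there. The lower limit of this maximum is at least
$$\int_\delta^\sigma(\gamma(x)-1/e)\,dx-\delta/e,$$
which tends to a positive number as $\delta\to0$. Deviations to $x\le\delta$ earn at most $\log(1+\delta/a)+o(1)$. For small $\delta$ they are unprofitable.

*Another builder stays smaller.* Let $R$ be unit exponential. As a function of builder $j$'s capacity $x$, the rent $s^j_1$ converges to $\mathbb E\,B(xR)$ on $[0,L]$, together with two derivatives. Since $B''<0$, the function $s^j_1-C$ is eventually concave there. The candidate maximizes it, and the maximum is nonnegative. This rules out deviations to $x\le m_1$.

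*Another builder overtakes.* If builder $j$ chooses $x\in(m_1,L]$, it wins and pays at least $w_1$. So it earns at most $p_j+s^1_j-p_1-x/e$. Let $Z$ be the highest score of the remaining builders. By (2),
$$p_j+s^1_j-p_1=\mathbb E\,T_{x-m_1}(v_1\vee Z)+\mathbb E\,(\pi_{m_1}+b_{m_1})(v_j\vee Z)-\mathbb E\,\pi_x(v_1\vee Z).$$
Put $q=x+a$. Uniformly in $x$, this differs by $o(1)$ from
$$\log q+\mathbb E\,(\Pi+B)(\sigma R/q)-\mathbb E\,\Pi(xR).$$

By Lemma 2(a), $B(z)\le\tau(z)\le\log(1+z/e)$. Similarly $\Pi'(z)\le1/(e+z)$, so $\Pi(z)\le\log(1+z/e)$. Taking $\ell=1$ in the definition of $\Pi$ gives $\mathbb E\,\Pi(xR)\ge x/(x+e)$. By Jensen's inequality, the limiting profit from the deviation is at most
$$\Lambda(x)=\log q+2\log\Big(1+\frac{\sigma}{eq}\Big)-\frac{x}{x+e}-\frac xe.$$

We show that $\Lambda<0$ for all $x\ge\sigma$, that is, for $q\ge1$. With $z=1+\sigma/e>1$,
$$\Lambda(\sigma)=2\log z-(z-1/z)<0.$$
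Next,
$$q\Lambda'(x)=\frac{eq-\sigma}{eq+\sigma}-\frac{eq}{(x+e)^2}-\frac qe,$$
which is negative for $q\ge e$.

For $1\le q\le e$, use $\sigma>0.8$. The first term is at most $(eq-0.8)/(eq+0.8)$. This function is concave in $q$, and at $q=1$ its value is below $0.546$ and its slope is below $1/e$. Since $x\le q$, the second term is at least $eq/(q+e)^2\ge e/(1+e)^2>0.196$. Hence
$$q\Lambda'(x)<0.546+\frac{q-1}{e}-0.196-\frac qe<0.$$
So $\Lambda(x)\le\Lambda(\sigma)<0$, and overtaking eventually loses money. The candidate is an equilibrium.

*The case $\theta=0$.* Give every builder capacity $e\omega/n$. By (3), a builder that chooses $x$ earns $s^i_k$ whether or not it wins. This converges to $\mathbb E\,B(xR/\omega)$ on $[0,L]$, together with two derivatives. Marginal profit at the symmetric profile tends to $1/(e\omega)-1/e$. The intermediate value theorem gives values $\omega\to1$ at which the first-order condition holds. Concavity on $[0,L]$ and the bound on very large deviations show that this profile is an equilibrium. ∎
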